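# Robust constraint satisfaction at the cost of a Gaussian tail: separating the two gains of tube-based predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust model predictive control (MPC) based on nominal predictions can use one gain to tighten the constraints and another to set the performance. This paper shows that the two roles can be separated in closed loop. We consider linear systems with measured state and a box-bounded disturbance that can be recovered from the state, and we assume a tightening gain whose tube lies strictly inside the constraints. For any stabilizing performance gain, and from any state with a convergent nominal plan that meets the tightened constraints, we construct a controller that is safe for every disturbance sequence. After the initial plan, it solves only linear quadratic problems without inequality constraints. For independent, zero-mean disturbance components of equal variance, we prove that: (i) with the LQR gain, the average cost exceeds the unconstrained optimum by at most one Gaussian tail term per constraint, times a factor that depends on a tube inflation parameter and an $H_\infty$ norm, but not otherwise on the plant order or the horizon; (ii) for $\pm1$ disturbances the Gaussian exponent is optimal; (iii) for a fixed number of outputs, one controller comes within $1+\varepsilon$ of the best linear peak and within a plant-independent factor of the best linear variance, which linear time-invariant controllers cannot do; and (iv) the existing two-gain MPC can be worse than the proposed controller by an unbounded factor.

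## 1. Introduction

A robust controller must be prepared for disturbance sequences that almost never occur. A basic question is how much this preparation has to cost in normal operation.

In the tube-based controllers of [2] and [3], the applied input converges to $Kx$, where $K$ is the gain that tightens the constraints. Their long-run cost is therefore that of a linear controller whose worst-case tube fits in the constraints. Standard average cost bounds in stochastic MPC also refer to the prestabilizing gain [4]. Other works add freedom to the tightening [5, 6, 7], mainly to enlarge the feasible set or to simplify its design.

Alvarado, Krupa, Limon and Alamo [1] use two gains, one for the tightening and one for the performance. The second need not be robust to the whole disturbance set, so it can be the gain of the linear quadratic regulator (LQR) even when the LQR is unsafe. They prove recursive feasibility and input-to-state stability, and they conclude with the warning that performance may still fall well short of nominal MPC. This leaves open whether one closed loop can have the worst-case guarantee of the first gain and the typical behavior of the second.

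For linear controllers the two objectives conflict, and their trade-off is the subject of mixed $H_2/\ell_1$ control [8, 9]. The closest nonlinear result that we know is due to Yu and Ho [10], who study the problem considered here. They divide each disturbance among several linear controllers by a static saturation, and prove that the optimized blend is at least as good as a linear design. They do not bound its distance from the unconstrained optimum. For $\pm1$ disturbances, such a blend acts as a linear controller.

We keep the two gains of [1] and the idea of dividing the disturbance [10], but we make the division dynamic and base it on predictions. The main results are the following.

- The controller is safe whenever the tube of $K$ lies strictly inside the constraints and a nominal plan exists (Theorem 1).
- Under independent zero-mean noise, its excess cost is bounded by one Gaussian tail term per constraint (Theorem 2). The margins are compared with root-mean-square responses, and no power or logarithm of the horizon appears.
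- As a consequence, the $H_2/\ell_1$ trade-off is bounded under nonlinear feedback for a fixed number of outputs (Theorem 3). Under linear feedback it is unbounded (Proposition 1).
- The formulation of [1] does not have this property. One rare event can lock it into a costly regime forever (Proposition 2).

The division rule borrows from discrepancy theory. Its least squares direction, and the orthogonality behind Lemma 1, come from the Gram–Schmidt walk [11, 12]. Coordinates are frozen as in [13], and the weights are those of Dikin's ellipsoid [14]. The resulting estimate is a causal relative of Šidák's inequality [15]. To our knowledge, combining these devices to obtain sure constraint satisfaction with a horizon-independent mean-square correction is new.

Section 2 states the problem and Section 3 presents the controller. Section 4 discusses its ingredients. Section 5 treats peak and variance together, Section 6 gives two analytical case studies, and Section 7 concludes. The longer proofs are in the appendices.

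**Notation:** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of vectors or sequences, and $\|\cdot\|_1$ is the sum of absolute values. We write $\|x\|_P^2=x^\top Px$, $\mathcal B_M=[-1,1]^M$ and $a_+=\max\{a,0\}$. Convolution is denoted by $*$.

## 2. Problem statement

Consider the system

$$x(k+1)=Ax(k)+Bu(k)+Hw(k),\qquad w(k)\in\mathcal B_M, \tag{1}$$

with measured state $x\in\mathbb R^n$. The matrix $H$ has full column rank, so $w(k)$ is known at time $k+1$. The constraints are

$$z_j(k)=C_jx(k)+D_ju(k)\in\mathcal Z_j,\qquad j=1,\dots,p, \tag{2}$$

where $\mathcal Z_j$ is a closed interval, possibly unbounded, that contains $[-b_j,b_j]$ with $b_j>0$. This covers the polytopes of [1]. A causal controller is *safe* if (2) holds at all times for every disturbance sequence in $\mathcal B_M$.

Performance is measured by

$$J=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E\|y(k)\|^2,\qquad y=C_yx+D_yu.$$

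The following assumption is used only in statements about $J$.

**Assumption 1.** The scalar components of $w(0),w(1),\dots$ are independent, with zero mean and variance $\sigma^2>0$. For some $\nu\in(0,1]$, each component $\omega$ satisfies $\mathbb Ee^{\beta\omega}\le e^{\beta^2\nu^2/2}$ for all real $\beta$.

By Hoeffding's lemma, $\nu=1$ is always valid. For uniform or $\pm1$ components one can take $\nu=\sigma$.

The objective is a safe controller whose cost is close to that of a given, possibly unsafe, linear controller.

## 3. Proposed robust controller

Let $K$ be the tightening gain and $K_f$ the performance gain, which corresponds to the terminal gain of [1]. Write $A_K=A+BK$ and $A_f=A+BK_f$. The usual tightening is

$$h_j(k)=\sum_{i=0}^{k-1}\|(C_j+D_jK)A_K^iH\|_1,\qquad h_j=\lim_{k\to\infty}h_j(k).$$

For the performance gain and a horizon $N\ge1$, define

$$\phi_j(i)=(C_j+D_jK_f)A_f^iH,\qquad s_j^2=\sum_{i\ge0}\|\phi_j(i)\|^2,\qquad \ell_j=\sum_{i\ge N}\|\phi_j(i)\|_1 .$$

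Thus $\sigma s_j$ is the stationary standard deviation of $z_j$ under $u=K_fx$.

**Assumption 2.**

(i) $A_K$ and $A_f$ are Schur stable.

(ii) The inflation $\varepsilon\in(0,1]$ and the margins $\theta_j>0$ satisfy

$$(1+\varepsilon)(h_j+\ell_j)+\theta_j<b_j,\qquad j=1,\dots,p. \tag{3}$$

(iii) There is a disturbance-free trajectory $(\bar x,\bar u)$ that starts at $x(0)$, converges to zero, and has outputs with $\bar z_j(k)+[-h_j(k),h_j(k)]\subseteq\mathcal Z_j$ for all $j$ and $k$.

Fix $k_0\ge0$ such that, for all $j$ and all $k\ge k_0$, $|\bar z_j(k)|$ is at most the slack in (3).

### 3.1. The control law

The controller writes $w=\tilde w+d$ and sends one part to each gain:

$$\begin{aligned}
\xi(k+1)&=A_f\xi(k)+H\tilde w(k), &\xi(0)&=0,\\
e(k+1)&=A_Ke(k)+Hd(k), &e(0)&=0,\\
u(k)&=\bar u(k)+K_f\xi(k)+Ke(k).
\end{aligned}\tag{4}$$

By induction, $x=\bar x+\xi+e$. For $k<k_0$ we take $\tilde w(k)=0$. From $k_0$ on, we need a causal rule that keeps the outputs of $\xi$ within their margins and $d$ in $(1+\varepsilon)\mathcal B_M$, while making $d$ small in mean square.

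### 3.2. The division rule

List the scalar components of $w(k_0),w(k_0+1),\dots$ in order as $w_1,w_2,\dots$, and do the same for $\tilde w$ and $d$. Group these indices into consecutive *blocks* of $N$ sample times.

For each pair $\kappa=(j,k)$ with $k>k_0$, define a sequence $a_\kappa$ by

$$\langle a_\kappa,\tilde w\rangle=\frac1{\theta_j}\sum_l\phi_j(k-1-l)\,\tilde w(l). \tag{5}$$

Here $l$ runs over the times $l\le k-1$ that lie in the block of $k-1$ or in the preceding block. Put $\rho_\kappa=\rho_j=\theta_j/s_j$. Outputs with $s_j=0$ are left out of the rule and of the cost bound.

Then $\|a_\kappa\|\le1/\rho_\kappa$. The support of each $a_\kappa$ meets at most two blocks. For each $j$, a block meets at most $2N$ of these supports.

The rule keeps a planned sequence $\pi^t$ of values for $\tilde w$, starting from $\pi^0=0$. At step $t$, in block $I$, it proceeds as follows.

1. For each $\kappa$, compute the smallest slack seen so far and a weight:
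$$\delta_{\kappa,t}=1-\max_{0\le i<t}|\langle a_\kappa,\pi^i\rangle|,\qquad
\lambda_{\kappa,t}=\begin{cases}0,&\delta_{\kappa,t}\ge4/\rho_\kappa,\\ 16/\delta_{\kappa,t}^2,&\text{otherwise.}\end{cases}$$

2. Let $S_t=\{\tau\in I:\ \tau\ge t,\ |\pi^{t-1}_\tau|<\varepsilon/2\}$ be the set of free coordinates.

3. If $t\notin S_t$, set $\chi_t=0$ and $r_t=0$. Otherwise, let $v_t$ and $m_t$ be the minimizer and the value of
$$\min_v\ \mathcal Q_t(v)=\|v\|^2+\sum_\kappa\lambda_{\kappa,t}\langle a_\kappa,v\rangle^2\quad\text{s.t.}\quad v(t)=1,\ \ \operatorname{supp}v\subseteq S_t, \tag{6}$$
and set
$$\chi_t=\big(1+4\varepsilon^{-2}(m_t-1)\big)^{-1/2},\qquad r_t=\chi_tv_t .$$

4. Update $\pi^t=\pi^{t-1}+w_tr_t$, and output $\tilde w_t=\pi^t_t$ and $d_t=w_t-\tilde w_t$.

The vector $r_t$ depends only on $w_1,\dots,w_{t-1}$, and later steps never change coordinate $t$. As long as all weights are zero, $\tilde w=w$. When a predicted output approaches its margin, the rule cancels most of the effect of each new disturbance on that output by adjusting future values of $\tilde w$. A weight is never lowered, and the analysis depends on this.

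### 3.3. Guarantees

**Theorem 1 (Robust constraint satisfaction and stability).** *Under Assumption 2, the controller is well defined and safe. Moreover, there are $c>0$ and $\beta\in(0,1)$ such that, for every disturbance sequence in $\mathcal B_M$,*

$$\|x(k)-\bar x(k)\|\le c\sum_{i<k}\beta^{k-i}\|w(i)\|.$$

*Proof.* See Appendix A.

To state the cost bound, define

$$\psi(\rho)=\begin{cases}9\exp\!\big(-(\rho-4)^2/(2\nu^2)\big),&\rho\ge4,\\ 9+2\log(4/\rho),&0<\rho<4,\end{cases}
\qquad \Delta=\frac{18\sigma^2}{\varepsilon^2}\sum_{j}\psi(\rho_j). \tag{7}$$

**Theorem 2 (Separation of safety and performance).** *Let Assumptions 1 and 2 hold.*

*(i) Let $J_f$ be the cost of $u=K_fx$, and let $\Gamma=\|(C_y+D_yK)(zI-A_K)^{-1}H\|_{H_\infty}$. Then*

$$\sqrt J\le\sqrt{J_f}+\Gamma\sqrt\Delta .$$

*(ii) Suppose that $K_f$ is the LQR gain given by a stabilizing solution $P\succeq0$ of the Riccati equation. Let $S=D_y^\top D_y+B^\top PB$ and $\Gamma_0=\|S^{1/2}(K-K_f)(zI-A_K)^{-1}H\|_{H_\infty}$. Then*

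$$J^*\le J\le J^*+\Gamma_0^2\,\Delta,$$

*where $J^*=\sigma^2\operatorname{tr}(H^\top PH)$ is the least cost of any causal controller with bounded state, safe or not.*

*Proof.* See Appendix B.

The quantity $\Delta$ does not involve $n$, $M$, $N$ or the decay rates of the two loops. The worst-case tube of $K_f$ may be arbitrarily larger than the constraints. For uniform or $\pm1$ noise, the leading exponent in (7) is $\theta_j^2/(2\sigma^2s_j^2)$. This is the Gaussian exponent for the event that $K_f$ exceeds the margin $\theta_j$ at one sample time.

## 4. Synthesis of the ingredients

### 4.1. Gains, margins and horizon

Any stabilizing $K$ with $h_j<b_j$ for all $j$ can be paired with any stabilizing $K_f$. Indeed, $\ell_j\to0$ exponentially in $N$, so (3) holds for small $\varepsilon$ and large $N$, with $\theta_j$ as close to $b_j-h_j$ as desired. No invariant set is computed. The tail $\ell_j$ is the counterpart of the small residual set $\mathcal L(N)$ of [1], and (3) accounts for it exactly.

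Assumption 2(iii) holds at every state where the tightened problem of [1] with a terminal equality constraint is feasible for some horizon. It suffices to extend its solution by zeros.

**Remark 1.** Both gains may be replaced by stabilizing dynamic linear controllers of finite order. Append the states of both controllers to the plant, each driven by a new input. Each controller is then a static stabilizing gain for the enlarged plant, which holds the state of the other at zero.

### 4.2. Online computation

Let $v$ be supported in the current block. By (5), each term $\theta_j\langle a_\kappa,v\rangle$ that enters (6) is an output of the model $\xi^+=A_f\xi+Hv$ started at zero. Hence (6) is a linear quadratic problem with horizon at most $2N$ and no inequality constraints. A Riccati recursion solves it in $O(Nn^2(n+p))$ operations. At most $M$ such problems are solved per sample, and none while the relevant weights are zero.

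## 5. Attaining peak and variance together

In this section $x(0)=0$ and $y=(z_1,\dots,z_p)$. The *peak* of a controller is the supremum of $|z_j(k)|$ over all $j$, all $k$ and all disturbance sequences in $\mathcal B_M$.

**Theorem 3.** *Let Assumption 1 hold. Suppose that one stabilizing finite-order linear controller has peak at most $\gamma>0$, and that another has cost at most $J_0>0$. For every $\varepsilon\in(0,1]$ there is a causal controller with peak at most $(1+\varepsilon)\gamma$ and*

$$\sqrt J\le\big(1+486\sqrt p\,\varepsilon^{-2}\big)\sqrt{J_0}.$$

*There is an absolute constant $c_0$ such that, if $\sigma\gamma\ge c_0\varepsilon^{-1}\sqrt{J_0\log(2p/\varepsilon)}$, the same controller has $\sqrt J\le(1+\varepsilon)\sqrt{J_0}$.*

*Proof.* By Remark 1, regard the two controllers as $K$ and $K_f$. Take $\mathcal Z_j=[-b_j,b_j]$ with $b_j=(1+\varepsilon)\gamma$, inflation $\varepsilon/3$, margins $\theta_j=\varepsilon\gamma/3$ and the zero nominal plan. Since $h_j\le\gamma$, condition (3) holds for large $N$, and Theorem 1 gives the peak bound.

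On the unit circle, row $j$ of the transfer matrix that defines $\Gamma$ has norm at most $h_j$. Thus $\Gamma^2\le p\gamma^2$. Also, $\sigma^2\sum_js_j^2=J_f\le J_0$. With $\Psi=\max_j\rho_j^2\psi(\rho_j)$, we obtain

$$\Gamma^2\Delta\le p\gamma^2\cdot\frac{162}{\varepsilon^2}\cdot\frac{9\Psi J_0}{\varepsilon^2\gamma^2}=\frac{1458\,p\,\Psi}{\varepsilon^4}J_0 .$$

The function $\psi$ is largest for $\nu=1$. In that case $\rho^2\psi(\rho)$ attains its maximum at $\rho=2+\sqrt6$, and this maximum is below $162$. Since $1458\cdot162=486^2$, Theorem 2(i) gives the first bound.

For the second bound, note that $\rho_j\ge\varepsilon\sigma\gamma/(3\sqrt{J_0})$, and that $\rho^2\psi(\rho)\le9\rho^2e^{-\rho^2/8}$ for $\rho\ge8$. A large enough $c_0$ therefore gives $\Psi\le\varepsilon^6/(1458p)$. ∎

The horizon in this proof can be arbitrarily long. The theorem is uniform over plants because $N$ does not appear in Theorem 2.

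## 6. Case study

In both examples $x(0)=0$ and the disturbance components are independent random signs, so $\sigma=\nu=1$.

### 6.1. Optimality of the bound and comparison with linear controllers

Let $q$ be a power of two and let $\rho>0$. The Rudin–Shapiro construction [16] gives $q$ signs whose polynomial is bounded by $\sqrt{2q}$ on the unit circle. After scaling, we have $g_1,\dots,g_q$ with

$$|g_i|=\frac1{\rho\sqrt q},\qquad\|g\|=\frac1\rho,\qquad\|g\|_{H_\infty}\le\frac{\sqrt2}\rho. \tag{8}$$

The plant has a scalar input and a scalar disturbance. Its state consists of $\omega(k)=w(k-1)$ and the last $q$ inputs. The cost output is $y=\omega-u$, and the constraint is $|z|\le1$ with $z=g*u$.

**Proposition 1.** *For this plant:*

*(i) If $\rho\ge5$, then for every $q$ the proposed controller can be tuned to be safe with $J\le162\,e^{-(\rho-5)^2/2}$.*

*(ii) For fixed $\rho$ and all large $q$, every safe causal controller has $J\ge(2\pi)^{-1/2}e^{-(\rho+2)^2/2}$. For $p$ decoupled copies of the plant, this bound is multiplied by $p$.*

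*(iii) Every stabilizing linear time-invariant controller satisfies*

$$\sup|z|\ge\frac{\sqrt q}{\rho}\big(1-\sqrt{2J}\big).$$

*In particular, if it is safe and $q\ge4\rho^2$, then $J\ge1/8$.*

*Proof.* See Appendix C.

Here $J^*=0$ and $\Gamma_0=1$ for any number of copies. Parts (i) and (ii) thus show that neither the exponent $\rho^2/2$ nor the sum over constraints in Theorem 2 can be improved in general. Part (iii) also applies to the blends of [10], which are linear on sign sequences.

Now take $\rho=q^{1/4}$, and regard $y$ and $z$ as the two outputs of Section 5. The law $u=0$ has peak $1$, and $u=\omega$ has root-mean-square value $q^{-1/4}$. By (iii), every stabilizing linear time-invariant controller has peak at least $q^{1/4}/2$ or root-mean-square value at least $1/3$. It therefore misses one of the two benchmarks by a factor of at least $q^{1/4}/3$. For large $q$, Theorem 3 meets both within $1+\varepsilon$.

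### 6.2. Comparison with the two-gain robust MPC

Let $q$ be odd and $\eta=1/q$. The state is $(\zeta,\omega)\in\mathbb R\times\mathbb R^q$, and $\mu$ denotes the mean of the entries of $\omega$. The dynamics and the constraint are

$$\zeta^+=2(\zeta+u_1)+\tfrac\eta8w_{(0)},\qquad\omega^+=(w_{(1)},\dots,w_{(q)}),\qquad|u_1|+|u_2+\mu|\le1 .$$

The constraint has the form (2) with the two outputs $u_1\pm(u_2+\mu)$. The stage cost is $\zeta^2+\eta^2\|\omega\|^2+u_1^2+q^3u_2^2$.

Take $Kx=(-\zeta,-\mu)$. Then $A_K=0$, and the tightening is $\eta/8$ at every prediction step after the first. We apply the formulation of [1], written for mixed constraints, with any terminal ingredients that it allows. These include the terminal equality constraint.

**Proposition 2.** *For all large odd $q$ and every horizon $N\ge\lceil\log_2q\rceil+4$, the closed loop under that MPC almost surely enters the set $|\zeta|\ge2-\eta$ and never leaves it. Hence $J\ge3$. With the same $K$, the proposed controller can be tuned to be safe with $J\le2/q$.*

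*Proof.* See Appendix C.

The failure comes from the predictions. The MPC expects almost the full range of $u_1$ to be available from the next sample on, so it postpones its recovery. At each sample, the noise then removes just enough of that range to prevent it.

## 7. Conclusions

A tightening gain and a performance gain can be combined so that the first provides the worst-case guarantee, while the average cost is that of the second up to Gaussian tail terms. The bound does not deteriorate with the horizon, and its exponent is optimal for $\pm1$ noise. It implies that the unbounded $H_2/\ell_1$ trade-off of linear control becomes bounded under nonlinear feedback, for a fixed number of outputs.

The cost bound needs independent zero-mean noise, and it is small only when each margin is several times $s_j$. The constants have not been optimized. We do not know whether Theorem 3 remains true when $\gamma$ is the best peak of nonlinear controllers.

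## Appendix A. Proof of robust constraint satisfaction

This appendix is deterministic. While the slacks are positive, the weights are nondecreasing in $t$. A coordinate outside $S_t$ is not changed at step $t$, so $S_{t+1}\subseteq S_t\setminus\{t\}$ within a block.

If $t\in S_t$, then $m_t\ge\|v_t\|^2\ge1$. Using $\varepsilon\le1$ and $1-1/m\le\log m$, the definition of $\chi_t$ gives

$$\chi_t^2m_t\le1,\qquad\chi_t^2(m_t-1)\le\min\Big\{\frac{\varepsilon^2}4,\ \log m_t\Big\},\qquad(1-\chi_t)^2\le1-\chi_t^2\le\frac4{\varepsilon^2}\log m_t. \tag{A.1}$$

**Lemma 1.** *Let $t\le t'$ lie in one block $I$, and suppose that the slacks are positive up to step $t'$. For every sequence $a$ and every $\kappa$ with $\lambda_{\kappa,t}>0$,*

$$\sum_{i=t}^{t'}\langle a,r_i\rangle^2\le\sum_{\tau\in I}a(\tau)^2,\qquad\sum_{i=t}^{t'}\langle a_\kappa,r_i\rangle^2\le\frac1{\lambda_{\kappa,t}}.$$

*Proof.* Define

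$$\Theta_i=\max\{2\langle a,v\rangle-\mathcal Q_i(v):\ \operatorname{supp}v\subseteq S_i\},$$

and let $\Theta_i'\ge0$ be the same maximum over $S_i\setminus\{i\}$.

If $i\in S_i$, every admissible $v$ can be written as $\alpha v_i+v'$ with $v'$ supported in $S_i\setminus\{i\}$. Optimality of $v_i$ in (6) gives $\mathcal Q_i(v)=\alpha^2m_i+\mathcal Q_i(v')$. Maximizing separately over $\alpha$ and $v'$, and using (A.1),

$$\Theta_i=\langle a,v_i\rangle^2/m_i+\Theta_i'\ge\langle a,r_i\rangle^2+\Theta_i'.$$

The inequality $\Theta_i\ge\langle a,r_i\rangle^2+\Theta_i'$ also holds if $i\notin S_i$, since then $r_i=0$. For $i<t'$ we have $\Theta_i'\ge\Theta_{i+1}$, because the weights increase and the free sets shrink. Telescoping gives $\sum_{i=t}^{t'}\langle a,r_i\rangle^2\le\Theta_t$.

Finally, $\mathcal Q_t(v)\ge\|v\|^2$ gives the first bound. For $a=a_\kappa$, the inequality $\mathcal Q_t(v)\ge\lambda_{\kappa,t}\langle a_\kappa,v\rangle^2$ gives the second. ∎

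**Lemma 2.** *For every disturbance sequence, every $\kappa$ and every $t$,*

$$\delta_{\kappa,t+1}\ge\tfrac34\delta_{\kappa,t}>0,\qquad|\langle a_\kappa,\tilde w\rangle|<1,\qquad|\tilde w_t|\le1+\varepsilon,\qquad|d_t|\le1+\varepsilon .$$

*Proof.* We have $\delta_{\kappa,1}=1$. Suppose that all slacks are positive up to step $t$. If $\lambda_{\kappa,t}=0$, Lemma 1 gives $|\langle a_\kappa,r_t\rangle|\le1/\rho_\kappa\le\delta_{\kappa,t}/4$. Otherwise it gives $|\langle a_\kappa,r_t\rangle|\le\lambda_{\kappa,t}^{-1/2}=\delta_{\kappa,t}/4$. Since $|w_t|\le1$, the first claim follows by induction. The second follows because $\pi^t$ eventually agrees with $\tilde w$ on the support of $a_\kappa$.

Let $c_\tau=\pi^{\tau-1}_\tau$. At a step $t<\tau$, coordinate $\tau$ changes only if its magnitude is below $\varepsilon/2$. By (A.1), the change is at most $\chi_t\sqrt{m_t-1}\le\varepsilon/2$. Thus $|c_\tau|\le\varepsilon$. The last two claims follow from $\chi_\tau\in[0,1]$ and

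$$\tilde w_\tau=\chi_\tau w_\tau+c_\tau,\qquad d_\tau=(1-\chi_\tau)w_\tau-c_\tau. \tag{A.2}$$

∎

*Proof of Theorem 1.* The rule is well defined by Lemma 2. For $k\le k_0$ we have $\xi(k)=0$, and $e(k)$ contributes at most $h_j(k)$ in magnitude to $z_j(k)$. Assumption 2(iii) then gives (2).

For $k>k_0$, Lemma 2 bounds the contribution of $e$ by $(1+\varepsilon)h_j$. The contribution of $\xi$ is $\theta_j\langle a_{(j,k)},\tilde w\rangle$ plus terms of lag at least $N$. It is therefore at most $\theta_j+(1+\varepsilon)\ell_j$ in magnitude. By the choice of $k_0$, $|z_j(k)|\le b_j$.

For $\tau$ in a block $I$, we have $\tilde w_\tau=\sum_{t\in I,\,t\le\tau}r_t(\tau)w_t$. Lemma 1, applied to the $\tau$-th unit sequence, shows that these coefficients have Euclidean norm at most one. Hence

$$\|\tilde w(k)\|\le\sqrt M\sum_{i=(k-N+1)_+}^{k}\|w(i)\|.$$

Since $x-\bar x=\xi+e$ and both loops in (4) are stable, the stated estimate follows. ∎

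## Appendix B. Proof of the cost bound

We now use Assumption 1. Each $r_t$ is determined before $w_t$. For finitely supported $a$, the process $\langle a,\pi^t\rangle$ is therefore a martingale. Summing Lemma 1 over the blocks gives

$$\sum_t\langle a,r_t\rangle^2\le\|a\|^2\ \text{ surely},\qquad\text{and hence}\qquad\mathbb E\langle a,\tilde w\rangle^2\le\sigma^2\|a\|^2. \tag{B.1}$$

Each weight changes only finitely many times. Denote its final value by $\lambda_{\kappa,\infty}$.

**Lemma 3.** $\ \mathbb E\log(1+\lambda_{\kappa,\infty}/\rho_\kappa^2)\le\psi(\rho_\kappa)$.

*Proof.* We omit $\kappa$ and put $Y_t=\langle a,\pi^t\rangle$. Let $T_0$ be the first $t$ with $\delta_t<4/\rho$. Let $T_{i+1}$ be the first $t>T_i$ with $\delta_t<\delta_{T_i}/2$. If $T_0=\infty$, then $\lambda_\infty=0$. Otherwise, let $G$ be the last $i$ with $T_i<\infty$.

The event $\{T_i=t\}$ is determined by $w_1,\dots,w_{t-1}$. On this event, Lemma 1 applied to the at most two blocks that meet $a$ gives

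$$\sum_{l\ge t}\langle a,r_l\rangle^2\le2/\lambda_t=\delta_t^2/8 .$$

For $T_{i+1}$ to be finite, $Y$ must move more than $\delta_t/2$ away from $Y_{t-1}$. By Kolmogorov's maximal inequality for martingales and $\sigma\le1$, this has conditional probability at most $1/2$. Consequently

$$\mathbb E\big[G\,\mathbf 1_{\{T_0<\infty\}}\big]\le\mathbb P(T_0<\infty).$$

Lemma 2 gives $\delta_{T_{i+1}}\ge\frac38\delta_{T_i}$, and the final slack is at least $\delta_{T_G}/2$. Therefore

$$\frac{\lambda_\infty}{\rho^2}\le\frac{64}{(\rho\,\delta_{T_0})^2}\Big(\frac{64}9\Big)^G. \tag{B.2}$$

Suppose that $\rho\ge4$. Then $T_0\ge2$, and Lemma 2 gives $\delta_{T_0}\ge3/\rho$. By (B.2), the logarithm in the statement is at most $(G+1)\log(73/9)$. For every real $\beta$, the process

$$\exp\Big(\beta Y_t-\tfrac12\beta^2\nu^2\sum_{l\le t}\langle a,r_l\rangle^2\Big)$$

is a supermartingale, and the sum is at most $\rho^{-2}$ by (B.1). The maximal inequality, optimized over $\beta$, gives

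$$\mathbb P(T_0<\infty)=\mathbb P\Big(\sup_t|Y_t|>1-\frac4\rho\Big)\le2e^{-(\rho-4)^2/(2\nu^2)}.$$

The claim follows from $4\log(73/9)<9$.

If $\rho<4$, then $T_0=1$ and $\delta_{T_0}=1$. By (B.2), the expectation is at most $\log5+2\log(4/\rho)+\log(64/9)$, which is less than $\psi(\rho)$. ∎

**Lemma 4.** *For every block $I$,*

$$\mathbb E\sum_{\tau\in I}d_\tau^2\le\frac{9\sigma^2}{\varepsilon^2}\sum_{\kappa\sim I}\psi(\rho_\kappa)\le N\Delta,$$

*where $\kappa\sim I$ means that the support of $a_\kappa$ meets $I$.*

*Proof.* Let $F=\{\tau\in I:|c_\tau|\ge\varepsilon/2\}$ and $U=I\setminus F$. Then $t\in S_t$ exactly when $t\in U$. Put $\Lambda=\sum_{t\in U}\log m_t$.

We first bound $\Lambda$ along each sample path. Let $W$ be the principal submatrix indexed by $U$ of

$$\mathrm{Id}+\sum_{\kappa\sim I}\lambda_{\kappa,\infty}a_\kappa a_\kappa^\top .$$

A coordinate that stops being free before its own step belongs to $F$. Hence $S_t\supseteq U\cap[t,\infty)$. Moreover, $\lambda_{\kappa,t}\le\lambda_{\kappa,\infty}$. For $t\in U$ it follows that

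$$m_t\le\min\{v^\top Wv:\ v(t)=1,\ \operatorname{supp}v\subseteq U\cap[t,\infty)\}=\frac{\det W_{\ge t}}{\det W_{>t}},$$

where the subscripts denote trailing principal submatrices, and an empty determinant equals one. The product over $t\in U$ telescopes to $\det W$.

Write $W=\mathrm{Id}+VV^\top$, where the columns of $V$ are the restrictions of $\sqrt{\lambda_{\kappa,\infty}}\,a_\kappa$ to $U$. Hadamard's inequality gives

$$\Lambda\le\log\det(\mathrm{Id}+V^\top V)\le\sum_{\kappa\sim I}\log\big(1+\lambda_{\kappa,\infty}/\rho_\kappa^2\big). \tag{B.3}$$

Next, $c_\tau=\sum_{t\in I,\,t<\tau}r_t(\tau)w_t$. Orthogonality of martingale increments and (A.1) give

$$\mathbb E\sum_{\tau\in I}c_\tau^2=\sigma^2\,\mathbb E\sum_{t\in U}\chi_t^2(\|v_t\|^2-1)\le\sigma^2\,\mathbb E\Lambda .$$

By the definition of $F$ and $\sigma\le1$, this implies $\mathbb E|F|\le4\varepsilon^{-2}\mathbb E\Lambda$.

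In (A.2), both $\chi_\tau$ and $c_\tau$ are determined before $w_\tau$, so the cross term has zero mean. Using (A.1) once more,

$$\mathbb E\sum_{\tau\in I}d_\tau^2=\sigma^2\,\mathbb E\Big[|F|+\sum_{t\in U}(1-\chi_t)^2\Big]+\mathbb E\sum_{\tau\in I}c_\tau^2\le\sigma^2\Big(\frac8{\varepsilon^2}+1\Big)\mathbb E\Lambda .$$

The first claimed inequality now follows from (B.3) and Lemma 3. The second holds because, for each $j$, at most $2N$ pairs satisfy $\kappa\sim I$. ∎

*Proof of Theorem 2.* Consider the seminorm

$$\|f\|_{\rm av}=\Big(\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|f(k)\|^2\Big)^{1/2}.$$

Lemma 4 gives $\|d\|_{\rm av}^2\le\Delta$.

For (i), write $y=\bar y+(C_y+D_yK_f)\xi+(C_y+D_yK)e$. The nominal term $\bar y$ tends to zero. Each component of the second term is a finitely supported linear functional of $\tilde w$. By (B.1), that term has mean square at most $J_f$ at every time. The third term is the response to $d$ of a causal system with $\ell_2$ gain $\Gamma$, so its seminorm is at most $\Gamma\sqrt\Delta$. The triangle inequality proves (i).

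For (ii), the Riccati equation gives the identity

$$\|y\|^2+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-K_fx\|_S^2 .$$

For any causal controller, $\mathbb E\|x(k+1)\|_P^2=\mathbb E\|Ax(k)+Bu(k)\|_P^2+J^*$. If the state is bounded, summation yields

$$J=J^*+\|S^{1/2}(u-K_fx)\|_{\rm av}^2 .$$

This shows that $J^*$ is the least cost. For (4), the state is bounded by Theorem 1, and $u-K_fx=(\bar u-K_f\bar x)+(K-K_f)e$. The first term tends to zero, and the second contributes at most $\Gamma_0^2\Delta$. ∎

## Appendix C. Proofs for the case study

*Proof of Proposition 1.* (i) Take $K=0$, $K_fx=\omega$, $N=q+1$, $\varepsilon=1$ and $\theta=1-1/\rho$. Both closed-loop matrices are nilpotent. We have $h=\ell=0$, $s=1/\rho$, $J_f=0$ and $\Gamma=1$. Theorems 1 and 2 give safety and $J\le18\psi(\rho-1)$.

(ii) Since $g*y=g*\omega-z$ and $|z|\le1$, we have $|g*y|\ge(|g*\omega|-1)_+$ at every time. For $k>q$, the variable $\rho\,(g*\omega)(k)$ is distributed as $Z_q$, the sum of $q$ independent signs divided by $\sqrt q$. By (8),

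$$J\ge\tfrac12\mathbb E(|Z_q|-\rho)_+^2\ge\mathbb P(Z_q\ge\rho+1).$$

By the central limit theorem, the right side converges to a number larger than $(2\pi)^{-1/2}e^{-(\rho+2)^2/2}$. For $p$ copies, the argument applies to each copy, even under a centralized controller.

(iii) Write $u=f*\omega$, and let $\iota$ be the unit impulse. Then $J=\|f-\iota\|^2$. The peak of $z$ is $\|g*f\|_1$, and it is approached by sign sequences. By (8),

$$\frac{\|g*f\|_1}{\rho\sqrt q}\ge\langle g*f,g\rangle=\|g\|^2+\langle g*(f-\iota),g\rangle\ge\frac{1-\sqrt{2J}}{\rho^2}.$$

This is the claim. ∎

*Proof of Proposition 2.* The MPC is recursively feasible by the argument of [1]. One shifts the plan, appends the terminal control, and adds $KHw$ to the first input. Since $A_K=0$, no later stage changes.

Let $\bar\zeta=2(\zeta+u_1)$ be the predicted successor. Let $V(\bar\zeta)$ be the optimal cost of stages $1,\dots,N$ from $(\bar\zeta,0)$. This function is convex and nonnegative.

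Put $c=1-\eta/8$ and $L=\lceil\log_2q\rceil+3$. Starting from $2-\eta/2$, apply $u_1=-\min\{\zeta,c\}$ and $u_2=0$. The gap $2c-\zeta$ starts at $\eta/4$ and doubles until $\zeta\le c$, after which one more step reaches the origin. This takes at most $L$ steps, each of cost at most $5$. The negative of this plan is also feasible. By convexity, $V\le5L$ on $|\bar\zeta|\le2-\eta/2$.

Suppose that the optimal plan has $|\bar\zeta|\le2-3\eta/4$ and that its first input has $u_2\ne0$. Move $u_2$ toward zero by a small $\beta>0$, and do the same with $u_1$ if it is nonzero. The first-stage constraint still holds; when $u_1=0$, this follows from $|\mu|\le1$ and convexity.

The successor moves by at most $2\beta$. Convexity bounds the increase of $V$ by $2\beta\cdot5L/(\eta/4)=40Lq\beta$. The stage cost decreases by at least $q^3(2\beta|u_2|-\beta^2)$. Optimality thus requires $|u_2|\le20L/q^2$, which is at most $\eta/32$ for large $q$.

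Hence, whenever $|\bar\zeta|\le2-3\eta/4$, we have $|u_1|\le1-|\mu|+\eta/32$. In all cases,

$$|\bar\zeta|\ge\min\Big\{2-\frac{3\eta}4,\ \ 2(|\zeta|-1+|\mu|)-\frac\eta{16}\Big\}. \tag{C.1}$$

Since $q$ is odd, $|\mu|\ge\eta$ at every time $k\ge1$. If also $|\zeta|\ge2-\eta$, then (C.1) gives $|\zeta^+|\ge2-3\eta/4-\eta/8>2-\eta$. So the set is never left.

Call a step favorable if $w_{(1)}=\dots=w_{(q)}=1$ and $w_{(0)}\bar\zeta\ge0$. Given the past, this has probability at least $2^{-q-1}$. After one favorable step, $\mu=1$. By (C.1), each further consecutive favorable step gives

$$|\zeta^+|\ge\min\{2-\eta,\ 2|\zeta|+\eta/16\}.$$

A run of $32q+1$ favorable steps therefore reaches the set, and such a run occurs almost surely. It follows that $J\ge(2-\eta)^2\ge3$.

For the proposed controller, take $K_fx=(-\zeta,0)$, $\varepsilon=1$ and $\theta_j=1/2$. Then $A_f=0$, $\ell_j=0$ and $h_j=\eta/8$, so (3) holds. Direct calculation gives

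$$J_f=\eta+\eta^2/32,\qquad s_j^2=\eta+\eta^2/64\le2\eta,\qquad\Gamma^2\le2q^2 .$$

Thus $\rho_j\ge\sqrt{q/8}$, and $\Gamma^2\Delta$ is exponentially small in $q$. Theorems 1 and 2(i) give safety and $J\le2/q$ for large $q$. ∎
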